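# Dimension-Free Error Bounds for Nonconvex Quadratic Constraints with Typical Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a system of $r$ quadratic inequalities or equations, not assumed convex, we bound the squared distance from a point of the unit ball to the solution set by $c$ times the residual. We assume that the coefficients have norm at most 1 and that the solution set meets the ball. The bound holds for all right-hand sides in $[-1,1]^r$ outside a set of volume at most $(\kappa r)^r/c$, where $\kappa$ is an absolute constant. The number of variables does not enter. For the same right-hand sides, every local minimum in the ball of every normalized smooth cost has a Lagrange multiplier of norm at most $c$, and an estimate of Bertsekas for the dual value has a counterpart for the primal value. We deduce an error bound for randomly tightened inequalities in Hilbert space. We also bound, in terms of $r$ alone, the average number of components of the solution set that meet the ball. The exponent of the error bound is best possible, and the bound fails if one constraint is cubic.

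**Keywords:** nonconvex programming, quadratic constraints, error bounds, Lagrange multipliers, Sard's theorem

## 1. Introduction

Our subject is the family of programs

$$\begin{aligned}&\text{minimize}&& f(x)\\ &\text{subject to}&& x\in\Re^n,\quad g(x)-u\in C,\end{aligned}\tag{1}$$

indexed by the right-hand side $u\in\Re^r$. Here $C\subset\Re^r$ is a closed convex cone, and $g$ has the components

$$g_j(x)=x'Q_jx+2b_j'x+a_j,\qquad j=1,\dots,r,$$

with symmetric matrices $Q_j$ of arbitrary signature. The main case is the nonpositive orthant, for which the constraints read $g(x)\le u$. Other cones give equations and bilinear matrix inequalities.

Vector norms are Euclidean, matrix norms are spectral, $B$ is the closed unit ball, and vol is Lebesgue measure. The letter $\kappa$ stands for an absolute constant, which may change from one statement to the next. We write $S(u)$ for the feasible set and $f^*(u)$ for the optimal value of (1), and we put

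$$d_u(y)=\operatorname{dist}(y,S(u)),\qquad \rho_u(y)=\operatorname{dist}(g(y)-u,C).$$

For inequalities, the residual $\rho_u(y)$ is $\|(g(y)-u)^+\|$.

Suppose for the moment that the constraints are inequalities, that $g_j(x_F)\le u_j-\sigma$ for all $j$ and some $\sigma>0$, and that $y$ is infeasible with $f(y)<f(x_F)$. A theorem of Bertsekas [4], which requires no convexity, implies that the optimal *dual* value satisfies

$$q^*(u)\le f(y)+\frac{f(x_F)-f(y)}{\sigma}\,\rho_u(y).\tag{2}$$

Take $f(x)=\|x-y\|^2$ and $y,x_F\in B$. If there is no duality gap, Eq. (2) gives $d_u(y)^2\le(4/\sigma)\rho_u(y)$, whatever the number of variables. We ask whether bounds of this kind survive for the primal problem when there is a gap.

They cannot survive for every $u$. Let $g(x)=(-x^2,x)$ and $u=(-t^2,t-\Delta)$, with $1/4\le t\le1/2$ and $0<\Delta\le1/4$. The point $x_F=-1$ has slack at least $3/4$, yet for $y=t$ we have

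$$d_u(y)=2t,\qquad \rho_u(y)=\Delta.\tag{3}$$

Thus, for large $c$, the bound $d_u^2\le c\rho_u$ fails on a set of right-hand sides whose area is at least of order $1/c$. We will show that the exceptional set is never larger than this, up to a factor that depends only on $r$. We use the following normalization, which can always be reached by scaling.

**Assumption 1.** For all $j$, we have $\|Q_j\|\le1$, $\|b_j\|\le1$, and $|a_j|\le1$.

A differentiable cost $f:\Re^n\to\Re$ is called *admissible* if $\|\nabla f\|\le1$ on $B$ and $\nabla f$ is Lipschitz continuous with constant 1. Our main result, proved in Section 3, is as follows.

**Proposition 1.** *Under Assumption 1, for every $c>0$ there is a closed set $E\subset[-1,1]^r$, depending only on $g$, $C$, and $c$, with*

$$\operatorname{vol}(E)\le\frac{(\kappa r)^r}{c},\tag{4}$$

*such that the following hold for every $u\in[-1,1]^r\setminus E$ and every admissible $f$.*

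*(a) If $y\in B$ and $\rho_u(y)\le6/c$, then $S(u)$ is nonempty, and*

$$d_u(y)^2\le c\,\rho_u(y),\tag{5}$$

$$f^*(u)\le f(y)+c\,\rho_u(y).\tag{6}$$

*If $S(u)$ meets $B$, then (5) and (6) hold for all $y\in B$.*

*(b) Every local minimum of (1) that lies in $B$ has a Lagrange multiplier of norm at most $c$.*¹

The geometric idea is this. If one of the conclusions fails, some combination of the constraints has an almost stationary point at which its Hessian has at most $r$ significantly negative eigenvalues. We show that $(u,1)$ is then the direction of a long segment lying near the boundary of a convex body in $\Re^{r+1}$. This body does not depend on $u$, and its size is bounded in terms of $r$. A classical packing argument shows that the directions of such segments form a small set.

Because $n$ is absent from (4), we can pass to infinite dimensions. In the next proposition, the underlying space is $\Re^n$ or a separable real Hilbert space. In the latter case the $Q_j$ are bounded self-adjoint operators, which need not be compact.

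**Proposition 2.** *Let Assumption 1 hold, let $C$ be the nonpositive orthant, and let $x_F\in B$ satisfy $g_j(x_F)\le-\sigma$ for all $j$, where $0<\sigma\le1$. Let $u$ be uniformly distributed on $[-\sigma,0]^r$, and let $0<\beta<1$. Then, with probability at least $1-\beta$,*

$$d_u(y)^2\le\frac1\beta\Big(\frac{\kappa r}{\sigma}\Big)^r(1+\|y\|)^{2r+1}\rho_u(y)\qquad\text{for all }y.\tag{7}$$

The same method shows that, on average, the program (1) in $\Re^n$ has few locally optimal values and its feasible set has few pieces.

**Proposition 3.** *Let Assumption 1 hold, let $C$ be polyhedral, and let $f$ be any quadratic function. Let $N_f(u)$ be the number of distinct values of $f$ at the local minima of (1) in $B$, and let $N(u)$ be the number of connected components of $S(u)$ that meet $B$. Then*

$$\int_{[-1,1]^r}N_f(u)\,du\le(\kappa r)^r,\qquad \int_{[-1,1]^r}N(u)\,du\le(\kappa r)^r.\tag{8}$$

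## 2. Relations to existing bounds

Hoffman's bound [11] was extended to convex inequalities with a Slater point by Robinson [20] and Mangasarian [18]. Bertsekas [4] showed that such bounds amount to the exactness of one penalty for a whole family of costs, and hence to a uniform bound on Lagrange multipliers. Proposition 1 establishes both properties for nonconvex quadratic constraints and the family of all admissible costs.

For a single quadratic inequality with a Slater point, the S-lemma closes the duality gap, so a bound of the form (5) already follows from (2). Square-root bounds for one quadratic function are due to Luo and Sturm [16]. For several nonconvex polynomials, Luo and Luo [15] gave a Hölder bound with unspecified exponent and constant. The explicit general exponents obtained later (see, e.g., [8, 14]) decrease exponentially with $n$. Those results apply to a prescribed right-hand side, whereas ours do not. In exchange, we obtain the exponent $1/2$ for any number of constraints, together with a constant that is independent of $n$.

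Perturbing the right-hand side is an old device. Clarke [7] obtained calmness for almost all perturbations of inequality constraints, with an exceptional set that depends on the cost. Spingarn and Rockafellar [21] used Sard's theorem to obtain a constraint qualification almost everywhere. Bolte, Hochart, and Pauwels [6] showed that for polynomial inequalities a one-parameter perturbation has finitely many exceptional values. Their bound on the number of exceptions grows with $n$, as do the constants in Yomdin's quantitative form of Sard's theorem [22]. In Hilbert space, Sard's theorem is false [12]. The positive results for polynomial maps in [13] assume rapid approximation by finite-dimensional problems, which Proposition 2 does not require.

Regarding Proposition 3, Martínez [19] proved that a quadratic function on a ball has at most one local minimum that is not global. For $r$ quadratic inequalities, Barvinok [3] bounded the Betti numbers, and hence the number of components, by $n^{O(r)}$. Eq. (8) removes the dependence on $n$ from the average number of components meeting $B$.

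There is also an algorithmic use. For fixed $r$ and at least one strictly convex constraint, Bienstock's method [5] finds an $\epsilon$-feasible point whose quadratic cost is at most $f^*(u)+\epsilon$. That cost could be far below $f^*(u)$. If $f$ is admissible, $u\in[-1,1]^r\setminus E$, and both the point and some feasible solution lie in $B$, then (6) shows that the cost is at least $f^*(u)-c\sqrt r\,\epsilon$.

Our proof has two known ingredients. The restriction on the number of negative eigenvalues of the Lagrangian is central to the work of Agrachev [1] and Arutyunov [2] on degenerate problems. The packing argument of Lemma 1 comes from the study of boundary segments of convex bodies by Ewald, Larman, and Rogers [9], and uses the regions of Macbeath [17]. Fu, Pokorný, and Rataj [10] applied this circle of ideas to differences of convex functions. The new step is Lemma 2, which connects the two ingredients.

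Example (3) shows that the order $1/c$ in (4) is right. The next proposition shows that the other main features of our results are also needed.

**Proposition 4.** *Let $C$ be the nonpositive orthant. In each of the following cases, $S(u)$ meets $B$ for all the indicated $u$. Assumption 1 holds in all cases except (b).*

*(a) (The exponent.) There is a nonempty open set $U\subset[-1,1]^2$ and, for each $n\ge2$, a system such that for every $u\in U$ some $y\in B$ satisfies $0<\rho_u(y)\le1/n$ and $d_u(y)^2\ge\rho_u(y)/2$.*

*(b) (The degree.) The same is true, with the stronger conclusion $d_u(y)\ge1/4$, for systems of the form $g_1(x)=\|x\|^2$, $g_2(x)=-\sum_i\omega_ix_i^3$, with $1/2\le\omega_i\le1$.*

*(c) (The power of $\sigma$.) For each $r\ge3$ there is $\kappa_r>0$ such that, for arbitrarily small $\sigma$, some system satisfying the hypotheses of Proposition 2 has, with probability at least $1/20$, an infeasible $y\in B$ with $d_u(y)^2\ge\kappa_r\sigma^{1-r}\rho_u(y)$.*

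*(d) (One parameter is not enough.) For $r=5$ there are a nondegenerate line segment $U\subset[-1,1]^5$ and a number $\delta>0$ such that, for each $\epsilon>0$, some system has for every $u\in U$ a point $y\in B$ with $\rho_u(y)\le\epsilon$ and $d_u(y)\ge\delta$.*

*(e) (Averaging is needed.) For $r=3$, the number $N(0)$ can be arbitrarily large.*

**Proof:** Let $e_i$ denote the coordinate vectors.

(a) Take $g_1(x)=-\|x\|^2$ and $g_2(x)=\sum_i\omega_ix_i^2$, with $\omega_i=(i-1)/n$. Let $u=(-t^2,\tau t^2)$, where $1/2<t<1$ and $0<\tau<1/2$. Then $te_1$ is feasible. Choose $i$ with $\Delta=\omega_i-\tau\in(0,1/n]$, and put $y=te_i$, so that $\rho_u(y)=t^2\Delta$. A feasible $x$ satisfies $g_2(x)\le\tau\|x\|^2$, and hence $\Delta x_i^2\le\sum_{l\ne i}x_l^2$. Therefore

$$\|x-y\|^2\ge(x_i-t)^2+\Delta x_i^2\ge\frac{t^2\Delta}{1+\Delta}\ge\frac{\rho_u(y)}2.$$

(b) Take $\omega_i=(n+i)/(2n)$ and $u=(t^2,-\tau t^3)$, where $1/2<t<1$ and $3/4<\tau<1$. Then $te_n$ is feasible. Let $i$ be the largest index with $\omega_i<\tau$, and put $y=te_i$, so that $0<\rho_u(y)\le1/n$. Suppose that $\|x\|\le t$ and $\|x-y\|\le t/2$, and let $h=x-x_ie_i$. Then $\|h\|\le t/2\le\omega_it$, and

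$$\sum_l\omega_lx_l^3\le\omega_itx_i^2+\|h\|^3\le\omega_it^3<\tau t^3.$$

Thus $x$ is infeasible, and $d_u(y)\ge1/4$.

The remaining parts use one construction. Let $k=r-2$. Choose finitely many points $\alpha_l\in[1,2]^k$ at mutual distances at least $h\in(0,1]$, and scalars $\epsilon_l$ with

$$|\epsilon_l|\le\tfrac18,\qquad|\epsilon_l-\epsilon_i|\le\tfrac14\|\alpha_l-\alpha_i\|^2.\tag{9}$$

In the variables $x=(\xi,w)$, where $w\in\Re^k$, define

$$(g_1,\dots,g_k)=w-\sum_l\xi_l^2\alpha_l,\qquad g_{k+1}=\|\xi\|^2-1,\qquad g_r=\sum_l\xi_l^2(\|\alpha_l\|^2+\epsilon_l)-\|w\|^2.$$

At $\xi=0$, $w=(-1,\dots,-1)$, all these functions are at most $-1$. This point will be our feasible solution.

Given $u$ with $|u_{k+1}|\le1/2$ and an index $i$, put

$$m=1+u_{k+1},\qquad\bar u=(u_1,\dots,u_k),\qquad\bar w=m\alpha_i+\bar u,\qquad y_i=(\sqrt m\,e_i,\bar w).$$

The first $k+1$ constraints hold with equality at $y_i$. We claim that if $\|\bar w-\alpha_i\|\le h/8$, then every $x$ that satisfies these $k+1$ constraints obeys

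$$0<\|x-y_i\|\le\frac1{8\sqrt k}\quad\Longrightarrow\quad g_r(x)>g_r(y_i).\tag{10}$$

To see this, let $s\ge0$ be the vector of slacks of the first $k$ constraints at $x$, and let $s_0\ge0$ be the next slack. Put

$$D=\sum_l\xi_l^2(\alpha_l-\alpha_i),\qquad V=\sum_l\xi_l^2\|\alpha_l-\alpha_i\|^2,\qquad\pi=\sum_{l\ne i}\xi_l^2,\qquad e=s_0\alpha_i+s.$$

Then $w-\bar w=D-e$, $\|D\|\le V/h$, and $\|D\|^2\le\pi V$. Expanding and using (9), we get

$$\begin{aligned}g_r(x)-g_r(y_i)={}&V+2(\alpha_i-\bar w)'D+\sum_l\xi_l^2(\epsilon_l-\epsilon_i)\\&+s_0\big(2\bar w'\alpha_i-\|\alpha_i\|^2-\epsilon_i\big)+2\bar w's-\|D-e\|^2\\ \ge{}&\tfrac12V+\tfrac12\|e\|-2\pi V-2\|e\|^2.\end{aligned}$$

Here we used that the coefficient of $s_0$ is at least $\|\alpha_i\|/2$ and that $2\bar w's\ge\|s\|$. The hypothesis of (10) gives $\pi\le1/(64k)$ and $\|e\|\le\sqrt k\,\pi+1/8<1/4$. Since $V=0$ and $e=0$ would force $x=y_i$, the claim follows.

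The coefficients of $g$, the points $y_i$, and our feasible solution have norms bounded in terms of $r$. Scaling $x$ and $g$ by factors that depend only on $r$ therefore enforces Assumption 1 and brings all these points into $B$. We may thus work with the unscaled system.

(c) Let $1/h$ be an integer, and let the $\alpha_l$ form the grid of spacing $h$ in $[1,2]^k$. Choose the $\epsilon_l$ independently and uniformly from $[-h^2/8,h^2/8]$. Let $U$ be the cube with center $(\theta h,0,\dots,0,-3\theta h)$ and side $\sigma=\theta^2h$, where $\theta>0$ is small and depends only on $r$. For $u\in U$, we have $\|\bar w-\alpha_i\|\le h/8$ for all $i$, and

$$g_r(y_i)-u_r=T(\alpha_i)+m\epsilon_i,\qquad T(\alpha)=-mu_{k+1}\|\alpha\|^2-2m\bar u'\alpha-\|\bar u\|^2-u_r.$$

On $[1,2]^k$, we have $T(\alpha)=\theta h(3-2e_1'\alpha)+O(\theta^2h)$ and $\nabla T=O(\theta h)$, with constants depending only on $r$. Hence $T$ changes sign along every grid line parallel to the first axis. There are at least $h^{1-k}$ such lines, and each contains a grid point with $|T(\alpha_i)|\le h^2/32$. For each of these points, the event

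$$0<g_r(y_i)-u_r\le h^{k+1}/32$$

has probability at least $h^{k-1}/16$. At least one such event therefore occurs with probability at least $1-\exp(-1/16)>1/20$.

By Fubini's theorem, we can fix the $\epsilon_l$ so that this happens for at least $1/20$ of the vectors $u\in U$. For those $u$, we have $0<\rho_u(y_i)\le h^{r-1}$, while (10) gives $d_u(y_i)\ge1/(8\sqrt k)$. Shifting the constant terms of $g$ moves $U$ to $[-\sigma,0]^r$.

(d) Let $k=3$, and let the indices be the strings $i=(i_1,\dots,i_M)$ of octal digits. Let $[i_l]\in\{0,1\}^3$ be the binary representation of $i_l$, and put

$$\alpha_i=(1,1,1)+\frac35\sum_{l=1}^M\Big(\frac25\Big)^{l-1}[i_l],\qquad\epsilon_i=\frac1{100}\sum_{l=1}^Mi_l8^{-l}.$$

If two strings first differ in position $l$, their points are at least $\frac15(\frac25)^{l-1}$ apart, while their scalars differ by at most $8^{1-l}/100$. Thus (9) holds. For $u=(0,0,0,0,t)$ with $0\le t\le1/200$, we have $\bar w=\alpha_i$ and $g_r(y_i)=\epsilon_i$. Some $i$ satisfies $0<\epsilon_i-t\le8^{-M}$, and (10) applies. It remains to take $M$ large.

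(e) Take $k=1$, $u=0$, and $\epsilon_l=0$ for all $l$. By (10), every $y_i$ is an isolated feasible point. $\square$

## 3. Proof of Propositions 1, 2, and 3

For $\mu\in\Re^r$, write $Q(\mu)=\sum_j\mu_jQ_j$ and $b(\mu)=\sum_j\mu_jb_j$. Let $\nabla g(x)$ be the matrix with columns $\nabla g_j(x)$, so that

$$\nabla g(x)\mu=2\big(Q(\mu)x+b(\mu)\big).$$

We call $\mu$ *normal to $C$ at* $p\in C$ if $\mu'p=0$ and $\mu'q\le0$ for all $q\in C$.

For $0<\eta\le1$, let $E_\eta$ be the set of all $u\in[-1,1]^r$ for which there exist $x$ with $\|x\|\le4$, a point $p\in C$, and a unit vector $\mu$ normal to $C$ at $p$, such that

$$\|g(x)-u-p\|\le\eta,\qquad\|Q(\mu)x+b(\mu)\|\le\eta,\tag{11}$$

$$Q(\mu)\text{ has at most }r\text{ eigenvalues smaller than }-\eta.\tag{12}$$

Eigenvalues are counted with multiplicity. Since $|g_j(x)|\le25$, Eq. (11) gives $\|p\|_\infty\le27$. By compactness and the continuity of eigenvalues, $E_\eta$ is closed. Our first aim is to bound its volume.

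**Lemma 1.** *Let $K\subset[-L,L]^d$ be a compact convex set with nonempty interior. Let $T$ be the set of interior points of $K$ that lie within distance $\delta$ of a supporting hyperplane. For $w\in K$, put*

$$D(w)=\{h\mid w+h\in K,\ w-h\in K\}.$$

*Then $\bigcup_{w\in T}D(w)$ is contained in a set of volume at most $4d\,6^d(2L)^{d-1}\delta$.*

**Proof:** Let $\zeta=w+h/2$, where $h\in D(w)$. The identities

$$\zeta\pm\tfrac12v=\tfrac12(w+h)+\tfrac12(w\pm v),\qquad w\pm\tfrac23v=\tfrac23(\zeta\pm v)+\tfrac13(w-h)$$

show that

$$\tfrac12D(w)\subset D(\zeta)\subset\tfrac32D(w).\tag{13}$$

Choose a maximal family of points $w_i\in T$ for which the sets $w_i+\frac12D(w_i)$ are pairwise disjoint. These sets have nonempty interiors, so the family is countable. For each $w\in T$, the set $w+\frac12D(w)$ meets one of them. Applying (13) twice at a common point gives $D(w)\subset3D(w_i)$. The union in question is therefore covered by sets of total volume

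$$6^d\sum_i\operatorname{vol}\big(w_i+\tfrac12D(w_i)\big).\tag{14}$$

The set $w_i+D(w_i)$ lies in $K$ and is symmetric about $w_i$. Hence it lies within $2\delta$ of a supporting hyperplane, and so within $2\delta$ of the boundary of $K$. The volume of this boundary layer is the integral, over depths from $0$ to $2\delta$, of the surface areas of the inner parallel bodies of $K$. These bodies are convex subsets of $[-L,L]^d$, so their surface areas are at most $2d(2L)^{d-1}$. By disjointness, the sum in (14) is at most $4d(2L)^{d-1}\delta$. $\square$

**Lemma 2.** *Under Assumption 1, we have $\operatorname{vol}(E_\eta)\le(\kappa r)^r\eta$.*

**Proof:** Define symmetric matrices of order $n+1$ by

$$A_j=\begin{pmatrix}Q_j&b_j\\b_j'&a_j\end{pmatrix},\quad j=1,\dots,r,\qquad A_{r+1}=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$

Their norms are at most 2. Let $\Phi(W)=(\operatorname{tr}A_1W,\dots,\operatorname{tr}A_{r+1}W)$, and put

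$$\mathcal W=\{W\mid0\preceq W\preceq I,\ \operatorname{tr}W\le r+2\},$$

$$K_0=\{\Phi(W)-(q,0)\mid W\in\mathcal W,\ q\in C,\ \|q\|_\infty\le1\}.$$

Let $K$ be the set of points within distance $\eta$ of $K_0$. It is compact and convex, it contains $K_0$ in its interior, and it lies in $[-L,L]^{r+1}$ with $L=2r+6$.

Fix $u\in E_\eta$, with corresponding $x$, $p$, and $\mu$. Put $z=(x,1)$, so that $1\le\|z\|^2\le17$ and $\Phi(zz')=(g(x),1)$. Let

$$\nu=\Big(\mu,\ -b(\mu)'x-\sum_j\mu_ja_j\Big),\qquad M=\sum_{j=1}^{r+1}\nu_jA_j.$$

Then $\|\nu\|\ge1$, $\nu'\Phi(W)=\operatorname{tr}MW$, and $Mz=(Q(\mu)x+b(\mu),0)$. In particular, $\|Mz\|\le\eta$ and $z'Mz\le4\eta$.

We first find a matrix that almost minimizes $\operatorname{tr}MW$ over $\mathcal W$ and annihilates $z$. Let $\hat z=z/\|z\|$, $\Pi=I-\hat z\hat z'$, and $\tilde M=\Pi M\Pi$. Since

$$M-\tilde M=M\hat z\hat z'+\hat z\hat z'M\Pi,$$

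we have $\|M-\tilde M\|\le2\eta$. Let $P$ be the orthogonal projection on the span of the eigenvectors of $\tilde M$ with eigenvalues smaller than $-\eta$. Since $\tilde Mz=0$, we have $Pz=0$, and the quadratic forms of $M$ and $\tilde M$ agree on the range of $P$. Thus $M+\eta I$ is negative definite on that range. By (12), it is positive semidefinite on a subspace of codimension at most $r+1$. It follows that $P$ has rank at most $r+1$.

We have $\tilde MP\preceq0$ and $\tilde M(I-P)\succeq-\eta I$. Hence, for every $W\in\mathcal W$,

$$\operatorname{tr}MW\ge\operatorname{tr}\tilde MW-2\eta\operatorname{tr}W\ge\operatorname{tr}\tilde MP-3\eta\operatorname{tr}W\ge\operatorname{tr}MP-3(r+2)\eta.$$

Since $\mu'q\le0$ on $C$, we obtain

$$\min_{\zeta\in K}\nu'\zeta\ge\operatorname{tr}MP-3(r+2)\eta-\eta\|\nu\|.\tag{15}$$

We now construct the segment. For $0\le t\le1/30$, we have $P+tzz'\in\mathcal W$, $tp\in C$, and $\|tp\|_\infty\le1$. Therefore

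$$\Phi(P)+t\,(g(x)-p,1)\in K_0,\qquad0\le t\le1/30.\tag{16}$$

Let $w$ be the midpoint of this segment. Because $\mu'p=0$,

$$\nu'w=\operatorname{tr}MP+\tfrac1{60}z'Mz\le\operatorname{tr}MP+\eta.$$

By (15) and $\|\nu\|\ge1$, the point $w$ lies within distance $\delta=(3r+8)\eta$ of a supporting hyperplane of $K$. Moreover, (11) and (16) give

$$t\,(u,1)\in D(w),\qquad0\le t\le1/60.$$

Since $K$ does not depend on $u$, Lemma 1 bounds the volume of the set $\{t(u,1)\mid u\in E_\eta,\ 0\le t\le1/60\}$. That volume equals $60^{-(r+1)}\operatorname{vol}(E_\eta)/(r+1)$. Consequently,

$$\operatorname{vol}(E_\eta)\le4(r+1)^2(3r+8)\,360^{r+1}(4r+12)^r\,\eta\le(\kappa r)^r\eta.\qquad\square$$

Points satisfying (11) and (12) will come from penalized problems, through the following standard calculation.

**Lemma 3.** *Let $\phi$ be a quadratic function with Hessian $2G$, and let $x$ be an unconstrained local minimum of $\phi+t\rho_u^s$, where $t>0$. Assume that either $s=2$, or $s=1$ and $\rho_u(x)>0$. Let $p$ be the projection of $g(x)-u$ on $C$, and put*

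$$\lambda=\begin{cases}2t\,(g(x)-u-p)&\text{if }s=2,\\ t\,(g(x)-u-p)/\rho_u(x)&\text{if }s=1.\end{cases}$$

*Then $\lambda$ is normal to $C$ at $p$, we have $\nabla\phi(x)+\nabla g(x)\lambda=0$, and $G+Q(\lambda)$ has at most $r$ negative eigenvalues.*

**Proof:** The first assertion is the optimality condition for the projection. The function $\phi+t\|g(\cdot)-u-p\|^s$ is smooth near $x$, majorizes $\phi+t\rho_u^s$, and agrees with it at $x$. It therefore has a local minimum at $x$. Its gradient there is $\nabla\phi(x)+\nabla g(x)\lambda$. On the null space of $\nabla g(x)'$, which has codimension at most $r$, its Hessian form is that of $2(G+Q(\lambda))$. The first and second order necessary conditions give the result. $\square$

We will use the case $s=2$ as follows. Let $x^*$ be a strict local minimum of $\phi$ over $S(u)$, and let $x_t$ minimize $\phi+t\rho_u^2$ over a fixed small closed ball centered at $x^*$. Since $\phi(x_t)+t\rho_u(x_t)^2\le\phi(x^*)$, every limit point of $x_t$ as $t\to\infty$ is feasible and has cost at most $\phi(x^*)$. Hence $x_t\to x^*$, and Lemma 3 applies to $x_t$ for large $t$. We denote the resulting vectors by $p_t$ and $\lambda_t$, and note that $p_t\to g(x^*)-u$.

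**Proof of Proposition 1:** If $c<7$, we may take $E=[-1,1]^r$. Otherwise, let $\eta=7/c$ and $E=E_\eta$. Lemma 2 gives (4). Fix $u\in[-1,1]^r\setminus E$.

(a) Let $y\in B$ and $\|v\|\le1$, and put $\phi(x)=v'(x-y)+\|x-y\|^2$. We show that, under either hypothesis of (a), there is an $x\in S(u)$ with

$$\phi(x)\le c\,\rho_u(y).\tag{17}$$

Assume first that $c\rho_u(y)\le6$. The coercive function $\phi+c\rho_u$ has a global minimum $x$, and

$$\phi(x)+c\rho_u(x)\le c\rho_u(y)\le6.\tag{18}$$

Since $\phi(x)\ge\|x-y\|^2-\|x-y\|\ge-1/4$, we obtain

$$\|x-y\|\le3,\qquad\|x\|\le4,\qquad\|\nabla\phi(x)\|\le7,\qquad\rho_u(x)\le\eta.$$

Suppose that $x$ is infeasible. Lemma 3, with $s=1$ and $G=I$, gives a vector $\lambda$ of norm $c$. For $\mu=\lambda/c$, we have $\|Q(\mu)x+b(\mu)\|\le7/(2c)$, and $Q(\mu)$ has at most $r$ eigenvalues smaller than $-1/c$. Thus $u\in E_\eta$, a contradiction. Hence $x$ is feasible, and (18) gives (17).

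If instead $c\rho_u(y)>6$ and $S(u)$ meets $B$, then any $x\in S(u)\cap B$ has $\phi(x)\le6$ and satisfies (17).

Taking $v=0$ in (17) gives (5). Taking $v=\nabla f(y)$ gives (6), because then $f(x)\le f(y)+\phi(x)$.

(b) Let $x^*\in B$ be a local minimum, and put $\phi(x)=\nabla f(x^*)'(x-x^*)+\|x-x^*\|^2$. Since

$$\phi(x)\ge f(x)-f(x^*)+\tfrac12\|x-x^*\|^2,$$

the point $x^*$ is a strict local minimum of $\phi$ over $S(u)$. Consider the corresponding $x_t$, $p_t$, and $\lambda_t$. For large $t$, we have $\|x_t\|\le4$, $\rho_u(x_t)\le\eta$, and $\|\nabla\phi(x_t)\|\le2$. If $\|\lambda_t\|\ge c$, then $x_t$, $p_t$, and $\mu=\lambda_t/\|\lambda_t\|$ satisfy (11) and (12), which is impossible. So $\|\lambda_t\|<c$ for large $t$, and any limit point of $\lambda_t$ is the required multiplier. $\square$

**Proof of Proposition 2:** Let the space be finite-dimensional first, and let $\kappa$ be the constant in (4). For $R=1,2,4,\dots$, the map $x\mapsto g(Rx)/R^2$ satisfies Assumption 1. With the right-hand side $u/R^2$, it has the feasible point $x_F/R\in B$. Apply Proposition 1 to this map, with

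$$c_R=\frac2\beta\Big(\frac{\kappa r}\sigma\Big)^rR^{2r+1}.$$

The vector $u/R^2$ is uniformly distributed on a cube of volume $(\sigma/R^2)^r$, so it is exceptional with probability at most $\beta/(2R)$. These bounds sum to $\beta$. Thus, with probability at least $1-\beta$, Eq. (5) gives

$$d_u(y)^2\le c_R\,\rho_u(y)\qquad\text{for all }R\text{ and all }\|y\|\le R.$$

Given $y$, choose $R$ with $\|y\|\le R\le2(1+\|y\|)$. After enlarging $\kappa$, we obtain (7).

In a separable Hilbert space, choose increasing finite-dimensional subspaces $V_l$ that contain $x_F$ and have dense union. The restriction of $g$ to $V_l$ satisfies Assumption 1. Hence the restricted system obeys (7) for all $u$ in a set $U_l$ of probability at least $1-\beta$. The set of $u$ that belong to infinitely many $U_l$ also has probability at least $1-\beta$. For such $u$, Eq. (7) holds for every $y\in\bigcup_lV_l$, because $d_u(y)\le\operatorname{dist}(y,S(u)\cap V_l)$. Both sides of (7) are continuous in $y$, so it holds everywhere. $\square$

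**Proof of Proposition 3:** Since $C$ is polyhedral, the sets of local minima and of their costs are semialgebraic, jointly in $u$ and the coefficients of $f$. The feasible sets also form a semialgebraic family. The counting functions below are therefore measurable.

We prove the first bound for the larger count $\bar N_f(u)$, which includes all local minima in $3B$. After multiplying $f$ by a positive scalar, we may assume that its coefficients satisfy Assumption 1 and that $|f|\le1/2$ on $3B$. Let $0<\eta\le1/2$, and let $\hat E_\eta\subset[-1,1]^{r+1}$ be the set $E_\eta$ for the map $(g,f)$ and the cone $C\times\{0\}$.

Let $x^*\in3B$ be a local minimum of (1). It is a strict local minimum of $\phi(x)=f(x)+\eta\|x-x^*\|^2$ over $S(u)$. Consider the corresponding $x_t$, $p_t$, and $\lambda_t$, and let $\mu=(\lambda_t,1)/\|(\lambda_t,1)\|$. This vector is normal to $C\times\{0\}$ at $(p_t,0)$. For the enlarged system, Lemma 3 gives

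$$\|Q(\mu)x_t+b(\mu)\|\le\eta\|x_t-x^*\|,$$

and shows that $Q(\mu)$ has at most $r$ eigenvalues smaller than $-\eta$. Taking $t$ large, we conclude that

$$(u,\tau)\in\hat E_\eta\qquad\text{whenever }|\tau-f(x^*)|<\eta.$$

For any finite set of distinct values $f(x^*)$, these intervals are disjoint when $\eta$ is small. Fatou's lemma and Lemma 2 therefore give

$$\int_{[-1,1]^r}\bar N_f(u)\,du\le\liminf_{\eta\to0}\frac{\operatorname{vol}(\hat E_\eta)}{2\eta}\le(\kappa(r+1))^{r+1}.\tag{19}$$

After enlarging $\kappa$, this proves the first bound in (8).

For the second, let $f_y(x)=\|x-y\|^2$, where $y\in B$. The set $S(u)$ has finitely many components, all closed. If a component meets $B$, then a point of that component nearest to $y$ lies in $3B$ and is a local minimum of $f_y$ over $S(u)$.

If two components are equally far from $y$, then $y$ has two nearest points in their union. This happens only on a null set, because the squared distance to a closed set is differentiable almost everywhere, and the nearest point is unique wherever it is differentiable. Thus, for each $u$, we have $N(u)\le\bar N_{f_y}(u)$ for almost every $y\in B$. Averaging over $y$ and applying (19) completes the proof. $\square$

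## Note

1. A Lagrange multiplier at $x^*$ is here a vector $\lambda$, normal to $C$ at $g(x^*)-u$, with $\nabla f(x^*)+\nabla g(x^*)\lambda=0$. For inequalities, these are the Karush–Kuhn–Tucker conditions. Since there may be a duality gap, $\lambda$ need not be a dual optimal solution, which is the meaning of the term in [4].

## References

1. A.A. Agrachev, "Topology of quadratic maps and Hessians of smooth maps," *J. Soviet Math.*, vol. 49, pp. 990–1013, 1990.
2. A.V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, Dordrecht, 2000.
3. A.I. Barvinok, "On the Betti numbers of semialgebraic sets defined by few quadratic inequalities," *Math. Z.*, vol. 225, pp. 231–244, 1997.
4. D.P. Bertsekas, "A note on error bounds for convex and nonconvex programs," *Comput. Optim. Appl.*, vol. 12, pp. 41–51, 1999.
5. D. Bienstock, "A note on polynomial solvability of the CDT problem," *SIAM J. on Optimization*, vol. 26, pp. 488–498, 2016.
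6. J. Bolte, A. Hochart, and E. Pauwels, "Qualification conditions in semialgebraic programming," *SIAM J. on Optimization*, vol. 28, pp. 1867–1891, 2018.
7. F.H. Clarke, "A new approach to Lagrange multipliers," *Math. Oper. Res.*, vol. 1, pp. 165–174, 1976.
8. S.T. Dinh, H.V. Ha, and T.S. Pham, "Hölder-type global error bounds for non-degenerate polynomial systems," arXiv:1411.0859, 2014.
9. G. Ewald, D.G. Larman, and C.A. Rogers, "The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space," *Mathematika*, vol. 17, pp. 1–20, 1970.
10. J.H.G. Fu, D. Pokorný, and J. Rataj, "Kinematic formulas for sets defined by differences of convex functions," *Adv. Math.*, vol. 311, pp. 796–832, 2017.
11. A.J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Natl. Bur. Standards*, vol. 49, pp. 263–265, 1952.
12. I. Kupka, "Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds," *Proc. Amer. Math. Soc.*, vol. 16, pp. 954–957, 1965.
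13. A. Lerario, L. Rizzi, and D. Tiberio, "Sard properties for polynomial maps in infinite dimension," arXiv preprint, 2024.
14. G. Li, B.S. Mordukhovich, T.T.A. Nghia, and T.S. Pham, "Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates," arXiv:1509.03742, 2015.
15. X.-D. Luo and Z.-Q. Luo, "Extension of Hoffman's error bound to polynomial systems," *SIAM J. on Optimization*, vol. 4, pp. 383–392, 1994.
16. Z.-Q. Luo and J.F. Sturm, "Error bounds for quadratic systems," in *High Performance Optimization*, H. Frenk et al. (Eds.), Kluwer, 2000, pp. 383–404.
17. A.M. Macbeath, "A theorem on non-homogeneous lattices," *Ann. of Math.*, vol. 56, pp. 269–293, 1952.
18. O.L. Mangasarian, "Error bounds for nondifferentiable convex inequalities under a strong Slater constraint qualification," *Math. Programming*, vol. 83, pp. 187–194, 1998.
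19. J.M. Martínez, "Local minimizers of quadratic functions on Euclidean balls and spheres," *SIAM J. on Optimization*, vol. 4, pp. 159–176, 1994.
20. S.M. Robinson, "An application of error bounds for convex programming in a linear space," *SIAM J. on Control*, vol. 13, pp. 271–273, 1975.
21. J.E. Spingarn and R.T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming," *Math. Oper. Res.*, vol. 4, pp. 425–430, 1979.
22. Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Math. Ann.*, vol. 264, pp. 495–515, 1983.
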